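# Bootstrapping a divergent Wald statistic: sharp size bounds when the null is imposed

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wald statistic for polynomial restrictions can diverge under the null (Dufour, Renault and Zinde-Walsh, 2019), and then no fixed critical value is valid. We determine how much the bootstrap can repair. Consider a locally asymptotically normal parametric model and a polynomial null set of dimension $k\ge1$, and simulate at an efficient restricted estimate. For every statistic, divergent or not, the asymptotic size at nominal level $\alpha$ is $O(\alpha\log^{(k-1)/2}(1/\alpha))$ as $\alpha\to0$. A Wald statistic attains this order. Where the null set is smooth, the bound is $\alpha$ times an explicit constant, whose order $\sqrt k\,(4/3)^{k/2}$ is also sharp. In contrast, for some pairs of restrictions the usual recentred bootstrap has asymptotic size close to one at every nominal level.

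## 1 The set-up and an example of bootstrap failure

Let the data $\omega$ have a jointly measurable density $f_T(\omega;\theta)$, where $T$ is the sample size and $\theta$ lies in an open set $\Theta\subset\mathbb R^p$. We test

$$H_0:\ g(\theta)=0,$$

with $g$ a vector of $q$ polynomials. Denote the null set by $\Theta_0$ and its dimension by $k$. Thus $k$ is the number of nuisance parameters. When the Jacobian $G=\partial g/\partial\theta'$ has rank $q$ almost everywhere, estimators $\hat\theta_T$ and $\hat V_T$ give the Wald statistic

$$W_T=T\,g(\hat\theta_T)'\big[G(\hat\theta_T)\hat V_TG(\hat\theta_T)'\big]^{-1}g(\hat\theta_T).$$

There are two standard ways to bootstrap it. The *recentred bootstrap* (see Hall and Wilson, 1991) obtains $\theta^*,V^*$ from a resample of size $m$ drawn from the unrestricted fit, and computes

$$W^*=m\,[g(\theta^*)-g(\hat\theta_T)]'\big[G(\theta^*)V^*G(\theta^*)'\big]^{-1}[g(\theta^*)-g(\hat\theta_T)].$$

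Its p-value is $\hat p_T=P(W^*\ge W_T\mid\omega)$. We take $m=T$ unless stated otherwise.

The *restricted bootstrap* simulates the model at an estimate $\tilde\theta_T\in\Theta_0$. It applies to any real statistic $S_T$, and its p-value is

$$\tilde p_T(\omega)=P_\theta(S_T\ge s)\quad\text{at }\theta=\tilde\theta_T(\omega),\ s=S_T(\omega).$$

The examples use the *normal model*: $\hat\theta_T\sim N(\theta,I_p/T)$, $\hat V_T=V^*=I_p$, $\theta^*\sim N(\hat\theta_T,I_p/m)$, and $\tilde\theta_T$ is a point of $\Theta_0$ nearest to $\hat\theta_T$.

**Example 1. A divergent statistic (Dufour et al., 2019).**

For $\theta=(x,y,z,w)'$ and $g=(xy,\,xw,\,yz)'$,

$$W_T=T\,\frac{(\hat w^2+\hat y^2)(\hat x^2+\hat z^2)}{\hat x^2+\hat y^2+\hat z^2+\hat w^2}.\tag{1}$$

At the null point $(0,0,1,1)'$ we have $W_T/T\to_p1/2$.

A bootstrap critical value can diverge together with the statistic, so one may hope that the two effects cancel. Equal rates are not enough for this.

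**Example 2. The recentred bootstrap rejects a true null with probability tending to one.**

Let $\theta=(x',y)'$ with $x\in\mathbb R^n$, $n\ge2$, and let $g=(x',\ |x|^2+y|x|^4)'$. The null set is the line $x=0$. Take the true value $\theta=0$, and put $Z=\sqrt T\hat x$, $Z^*=\sqrt T(x^*-\hat x)$.

Here $W^*=T|v|^2$, where $v$ solves $G(\theta^*)v=g(\theta^*)-g(\hat\theta_T)$. The components of $v$ are

$$x^*-\hat x\qquad\text{and}\qquad-\frac{|x^*-\hat x|^2+O_p(T^{-5/2})}{|x^*|^4}.$$

The same calculation applies to $W_T$. Hence

$$T^{-3}W_T\to|Z|^{-4},\qquad T^{-3}W^*\to|Z^*|^4\,|Z+Z^*|^{-8}.$$

The second limit is at least the first only if $|Z||Z^*|\ge|Z+Z^*|^2$. This forces the cosine of the angle between $Z$ and $Z^*$ to be at most $-1/2$. Given $Z$, that event has probability

$$\alpha_n=P\big(t_{n-1}\ge\sqrt{(n-1)/3}\big),$$

with $t_{n-1}$ a Student variable. So $P(\hat p_T\le\alpha)\to1$ whenever $\alpha>\alpha_n$. We have $\alpha_{11}<0.05$ and $\alpha_n\to0$.

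For the restricted bootstrap in Example 2, the limiting rejection probability is at most $4\alpha$, whatever $n$. This is a case of bounds that we prove for all statistics at once. They depend only on the null set.

Earlier work on the restricted bootstrap places conditions on the statistic. Dufour (2006) proves validity when the null distribution is suitably continuous in the nuisance parameter. Robins, van der Vaart and Ventura (2000) show that the p-value is asymptotically uniform or conservative for asymptotically normal statistics. In irregular problems the bootstrap is generally inconsistent (Beran, 1997; Andrews, 2000). Drton and Williams (2011) and Tuvaandorj (2026) study this failure for the likelihood ratio statistic. The closest bound we know that covers every statistic is the bound $2\alpha$ of Meng (1994). It concerns posterior predictive p-values and holds on average over a prior.

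Valid tests can also be obtained by changing the procedure. One may maximize the p-value over the nuisance parameter (Berger and Boos, 1994; Dufour, 2006). For one restriction with a non-zero Hessian, Bei and Navjeevan (2026) use a minimum distance statistic. Our question concerns the ordinary bootstrap, which simulates at a single point. We need none of the limit theory for $W_T$ in Dufour et al. (2025).

## 2 The property of efficient restricted estimation (ERE) and a two-sample inequality

The true value is a sequence $\theta_T\in\Theta_0$ with $\theta_T\to\bar\theta\in\Theta_0$. We write $P$ for $P_{\theta_T}$.

**Assumption 1.** *There are a positive definite matrix $V$ and random vectors $Z_T\to_dN(0,I_p)$ such that, for every $R$,*

$$\sup_{|h|\le R}\left|\log\frac{f_T(\omega;\theta_T+T^{-1/2}V^{1/2}h)}{f_T(\omega;\theta_T)}-h'Z_T+\tfrac12|h|^2\right|\to_p0.$$

This is the usual likelihood expansion of the unrestricted model. It allows dependent data and any singularity of $\Theta_0$. In local coordinates the null set and the restricted estimator are

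$$H_T=\sqrt T\,V^{-1/2}(\Theta_0-\theta_T),\qquad\tilde h_T=\sqrt T\,V^{-1/2}(\tilde\theta_T-\theta_T).$$

**Definition (ERE).** *The estimator $\tilde\theta_T\in\Theta_0$ has the ERE property if*

$$|Z_T-\tilde h_T|^2\le\operatorname{dist}(Z_T,H_T)^2+o_p(1).$$

A $\sqrt T$-consistent restricted maximum likelihood estimator has ERE. To see this, use Assumption 1 to compare its likelihood with that at the point of $H_T$ nearest to $Z_T$.

All our upper bounds for the restricted bootstrap come from the next inequality. It is exact in finite samples and needs neither Assumption 1 nor ERE. Proofs are collected in Section 5.

**Proposition 1.** *Let $\omega_1,\omega_2$ be independent samples from $P$, and put*

$$L(\omega_1,\omega_2)=\frac{f_T(\omega_2;\tilde\theta_T(\omega_1))}{f_T(\omega_2;\theta_T)}.$$

*For every statistic and every event $A\subset\{\tilde p_T\le\alpha\}$,*

$$E\big[1_A(\omega_1)1_A(\omega_2)\min\{L(\omega_1,\omega_2),L(\omega_2,\omega_1)\}\big]\le2\alpha P(A).\tag{2}$$

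*In particular, if $L\ge\lambda>0$ on $A\times A$, then $P(A)\le2\alpha/\lambda$.*

The function $L$ does not involve the statistic. It measures how well the estimate from one sample fits another sample. On a smooth null set, the minimum in (2) is asymptotically the kernel in the next proposition. Define $\Lambda_k$ by

$$\frac2{\Lambda_k}=\frac1\pi\int_{-\sqrt3}^{\sqrt3}\Big(\frac{3-t^2}4\Big)^{k/2}\frac{dt}{1+t^2}.\tag{3}$$

Then $\Lambda_1=4$, $\Lambda_2\approx5.12$ and $\Lambda_3=6.4$. Laplace's method gives $\Lambda_k\sim\sqrt{2\pi k/3}\,(4/3)^{k/2}$.

**Proposition 2.** *For every finite measure $\mu$ with bounded support in $\mathbb R^k$,*

$$\iint\exp\big\{x_1'x_2-\tfrac12\max(|x_1|^2,|x_2|^2)\big\}\,\mu(dx_1)\mu(dx_2)\ge\frac2{\Lambda_k}\,\mu(\mathbb R^k)^2.$$

## 3 Size of the bootstrap test where the null is imposed

We begin with smooth null sets and their unions. The Jacobian of $g$ may be singular on them.

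**Theorem 1.** *(a) Let Assumption 1 and ERE hold. Suppose that near $\bar\theta$ the set $\Theta_0$ is a union of $C^1$ submanifolds without boundary, of dimensions $k_1,\dots,k_J$, each containing $\bar\theta$ and, for large $T$, $\theta_T$. Then for every sequence of statistics and every $\alpha\in(0,1)$,*

$$\limsup_{T\to\infty}P(\tilde p_T\le\alpha)\le(\Lambda_{k_1}+\dots+\Lambda_{k_J})\,\alpha.$$

*(b) There is an absolute constant $c>0$ with the following property. In the normal model with $p=k+1\ge2$, $g(\theta)=\theta_{k+1}$ and true value $0$, for every sufficiently small $\alpha$ some statistic has*

$$P(\tilde p_T\le\alpha)\ge c\sqrt k\,(4/3)^{k/2}\alpha.$$

**Example 3 (Examples 1 and 2 continued).**

In Example 2 the null set is a line. The restricted bootstrap at nominal level $1.25\%$ is therefore asymptotically valid at $5\%$, for every $n$. In Example 1 the null set is a plane near $(0,0,1,1)'$. The limiting rejection probability there is at most $5.12\,\alpha$, although $W_T$ diverges.

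A general null set requires two geometric facts. A set is *semialgebraic* if it is a finite Boolean combination of sets given by polynomial equations and inequalities. Its *complexity* is the sum of the degrees of these polynomials.

The first fact says that a semialgebraic set is close to a cone around any convergent sequence of its points. Around a fixed point this is the known Chernoff regularity (see Drton, 2009).

**Proposition 3.** *Let $X\subset\mathbb R^p$ be closed and semialgebraic, with $0\in X$ and dimension at most $k$ near $0$, where $k\ge1$. Put $U_t=\{u:|u|=1,\ tu\in X\}$. For every $\varepsilon>0$ there is $t_0>0$ such that, for $0<s,t\le t_0$, we have $\dim U_t\le k-1$, and every point of $U_s$ is within $\varepsilon|\log(t/s)|$ of a point of $U_t$.*

The second fact cuts the null set into pieces on which the likelihood is nearly constant whenever it is nearly maximal.

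**Proposition 4.** *Let $X$ be a semialgebraic subset of the unit ball of $\mathbb R^p$, of dimension at most $j$, and let $R\ge1$. Then $X$ is a union of at most $CR^j$ sets with the following property. If $F$ is $C^2$ on the ball, $F\ge0$ on $X$, $|\nabla F|\le R^2$ and $\|\nabla^2F\|\le R^2$, then $\sqrt F$ varies by at most $1$ on each set. The constant $C$ depends only on $p$ and the complexity of $X$.*

The main result follows. It allows inequality restrictions as well as equalities.

**Theorem 2.** *(a) Let $\Theta_0=\Theta\cap X$ have dimension $k\ge1$, with $X$ closed and semialgebraic. Let Assumption 1 and ERE hold. Then for every sequence of statistics and every $\alpha\in(0,1)$,*

$$\limsup_{T\to\infty}P(\tilde p_T\le\alpha)\le C\,\alpha\,\big\{k+\log(1/\alpha)\big\}^{(k-1)/2},\tag{4}$$

*where $C$ depends only on $p$ and the complexity of $X$.*

*(b) In the normal model, take the Wald statistic for the single restriction*

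$$g(x,y)=|x|^2\big(|x|^2-y^4\big)^3,\qquad(x,y)\in\mathbb R^k\times\mathbb R,$$

*whose null set has dimension $k$. There is $c_k>0$ such that, for every sufficiently small $\alpha$, some null sequence $\theta_T\to0$ gives*

$$\liminf_{T\to\infty}P(\tilde p_T\le\alpha)\ge c_k\,\alpha\,\{\log(1/\alpha)\}^{(k-1)/2}.$$

The *asymptotic size* of a test on a compact set $K\subset\Theta_0$ is the upper limit of its largest rejection probability over $K$.

**Corollary.** *(a) If the conditions of Theorem 2(a) hold along every convergent sequence in $K$, then the right side of (4) bounds the asymptotic size on $K$.*

*(b) Theorems 1(a) and 2(a) also hold for the simulated p-value $(1+\#\{b:S^*_b\ge S_T\})/(B+1)$, computed from any fixed number $B$ of independent replications at $\tilde\theta_T$.*

Thus one reduction of the nominal level gives a uniformly valid test for every statistic. In particular, it works for the Wald statistic of every formulation of the hypothesis. Unlike $\Lambda_k$, the constant in (4) is not explicit.

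Efficiency of the restricted estimator cannot be replaced by $\sqrt T$-consistency. The efficiency turns out to be the exponent of $\alpha$.

**Theorem 3.** *Let Assumption 1 hold, and let $\Theta_0$ be a $C^1$ manifold without boundary, of dimension $k\ge1$, near $\bar\theta$. Let $X_T$ be the projection of $Z_T$ on the tangent space in local coordinates, and put $\xi_T=\tilde h_T-X_T$. Suppose that $(X_T,\xi_T)\to_d(X,\xi)$, where $\xi$ is centred normal and independent of $X$. Let $\sigma^2>0$ be the largest eigenvalue of the covariance of $\xi$, so that $\tau=1/(1+\sigma^2)$ is the lowest asymptotic efficiency of $\tilde\theta_T$ over directions. Then*

$$\sup_{(S_T)}\ \limsup_{T\to\infty}P(\tilde p_T\le\alpha)=\alpha^{\tau+o(1)}\qquad\text{as }\alpha\to0.$$

## 4 Failure of the bootstrap with recentring or small resamples

In Example 2 the restrictions were chosen for a given level. The next result shows that lowering the level need not help at all. It also covers small resamples, the usual remedy for an inconsistent bootstrap. These are known to fail along drifting sequences (Andrews and Guggenberger, 2010); divergence makes them fail at a fixed point.

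**Theorem 4.** *Consider the normal model.*

*(a) For every $\varepsilon>0$ the hypothesis $x=0,\ yz=0$ on $\mathbb R^3$ can be written with two polynomial restrictions such that, along a null sequence $\theta_T\to0$,*

$$\liminf_{T\to\infty}P(\hat p_T\le\alpha)\ge1-\varepsilon\qquad\text{for every }\alpha>0.$$

*(b) In Example 1, let the true value be $(0,0,1,1)'$ and let $m/T\to0$. Then $\hat p_T\to_p0$. The p-value also tends to zero if $W_T$ is compared with Wald statistics from samples of size $m$ simulated at $\tilde\theta_T$.*

The null set in (a) has dimension one. By Theorem 2, the restricted bootstrap of the same statistic has asymptotic size at most $C\alpha$, with $C$ an absolute constant.

The recentred bootstrap can still be used, at a cost in power, if its critical value is multiplied by a constant. This requires no likelihood.

**Proposition 5.** *Let $g$ have degree at most $d$ and a Jacobian of rank $q$ almost everywhere. Suppose that $\sqrt T(\hat\theta_T-\theta_T)$ and $\sqrt T(\theta^*-\hat\theta_T)$ converge jointly to independent $N(0,V)$ vectors, with $V$ positive definite, and that $\hat V_T,V^*\to_pV$. Let $M_T$ be a conditional median of $W^*$. Then for $t\ge1$,*

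$$\limsup_{T\to\infty}P(W_T>tM_T)\le C(p,d)\,t^{-1/(8pd)}.$$

## 5 Proofs

A linear change of parameters preserves degrees and dimensions, so we take $V=I_p$. Subscripts $1$ and $2$ on random quantities refer to the samples $\omega_1$ and $\omega_2$.

Under Assumption 1 and ERE, for each fixed $R\ge1$ there are $\eta_T\to0$ and events $\mathcal G_T$ such that

$$\limsup P(\mathcal G_T^c)\le P(\chi_p^2>R^2)\tag{5}$$

and the following hold on $\mathcal G_T$: $|Z_T|\le R$, the remainder in ERE is at most $\eta_T$, and the remainder in Assumption 1 is at most $\eta_T$ for $|h|\le3R$.

Since $0\in H_T$, we have $|\tilde h_T|\le2R+o(1)$ on $\mathcal G_T$. Therefore, on $\mathcal G_T\times\mathcal G_T$,

$$\log L(\omega_1,\omega_2)=\tfrac12|Z_2|^2-\tfrac12|Z_2-\tilde h_1|^2+o(1).\tag{6}$$

Error terms on these events are uniform, as $T\to\infty$ with $R$ fixed.

**Proof of Proposition 1.**

For $\omega_1\in A$, a change of measure gives

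$$\alpha\ge\tilde p_T(\omega_1)\ge E\big[1_A(\omega_2)\,1\{S_2\ge S_1\}\,L(\omega_1,\omega_2)\,\big|\,\omega_1\big].$$

Replace $L$ by the minimum in (2) and integrate over $\omega_1\in A$. Add the same inequality with the samples exchanged. Since $1\{S_2\ge S_1\}+1\{S_1\ge S_2\}\ge1$, we obtain (2). If $L\ge\lambda$ on $A\times A$, then $\lambda P(A)^2\le2\alpha P(A)$. ∎

**Proof of Proposition 2.**

The integrand equals

$$\exp\Big\{-\tfrac12|x_1-x_2|^2+\tfrac14\big(|x_1|^2+|x_2|^2\big)-\tfrac14\big||x_1|^2-|x_2|^2\big|\Big\}.$$

Let $\zeta\sim N(0,I_k)$, let $t$ be an independent standard Cauchy variable, and put $\gamma=(1+it)/2$. Their characteristic functions show that the double integral equals $E|Q|^2$, where

$$Q=\int\exp\big(i\zeta'x+\tfrac12\gamma|x|^2\big)\,\mu(dx).$$

Put $\psi=\gamma^{-k/2}\exp\{|\zeta|^2/2-|\zeta|^2/(2\gamma)\}$. For $t^2<3$, Gaussian integration gives

$$E\big[\psi e^{i\zeta'x}\mid t\big]=e^{-\gamma|x|^2/2},\qquad E\big[|\psi|^2\mid t\big]=\big(2\operatorname{Re}\gamma-|\gamma|^2\big)^{-k/2}=\Big(\frac{3-t^2}4\Big)^{-k/2}.$$

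The first identity implies $E[\psi Q\mid t]=\mu(\mathbb R^k)$. By the Cauchy–Schwarz inequality,

$$E\big[|Q|^2\mid t\big]\ge\Big(\frac{3-t^2}4\Big)^{k/2}\mu(\mathbb R^k)^2.$$

Integrate over $t^2<3$ and use (3). ∎

**Proof of Theorem 1.**

(a) Let $E_j$ be the tangent space at $\bar\theta$ of the $j$-th manifold, and let $\Pi_j$ be the orthogonal projection on it. Let $A_j$ be the part of $\mathcal G_T\cap\{\tilde p_T\le\alpha\}$ on which $\tilde\theta_T$ lies in that manifold. For large $T$ the $A_j$ cover this event.

The manifold is $C^1$ and contains $\theta_T$. In local coordinates, therefore, it and $E_j$ are within $o(1)$ of each other on bounded sets. By ERE and the Pythagorean theorem, $\tilde h_T=\Pi_jZ_T+o(1)$ on $A_j$. With $x_i=\Pi_jZ_i$, equation (6) becomes

$$\log L(\omega_1,\omega_2)=x_1'x_2-\tfrac12|x_1|^2+o(1).$$

Apply Proposition 2 to the measure $\mu=P(A_j\cap\{\Pi_jZ_T\in\cdot\})$ on $E_j$. Together with (2), it gives

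$$(1-o(1))\,\frac2{\Lambda_{k_j}}P(A_j)^2\le2\alpha P(A_j).$$

Thus $\limsup P(A_j)\le\Lambda_{k_j}\alpha$. Sum over $j$, use (5), and let $R\to\infty$.

(b) Let $X$ consist of the first $k$ coordinates of $\sqrt T\hat\theta_T$. Let $U$ be the standard normal distribution function evaluated at the last coordinate. Under every null value, $U$ is uniform and independent of $X$. For $0<\varepsilon\le1$ put

$$S_T=\frac{1\{U\le\varepsilon e^{-|X|^2/4}\}}{1+|X|^2}.$$

Then $P(S_T>0)=\varepsilon(2/3)^{k/2}$.

Suppose that $S_T>0$ and $X=x$. Let $X^*\sim N(x,I_k)$ and $Y\sim N(x/2,I_k/2)$. Completing the square gives

$$\tilde p_T=\varepsilon\,E\big[e^{-|X^*|^2/4};\,|X^*|\le|x|\big]=\varepsilon\,2^{-k/2}E\big[e^{-(|x|^2-|Y|^2)/4};\,|Y|\le|x|\big].$$

The last expectation is at most $1$. It is also at most four times the supremum of the density of $|Y|^2$. This variable is the sum of $\tfrac12\chi^2_{k-1}$ and an independent term, so for $k\ge3$ its density is $O(k^{-1/2})$, uniformly in $x$.

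Hence $\tilde p_T\le C\varepsilon2^{-k/2}k^{-1/2}$ on $\{S_T>0\}$, with $C$ absolute. Choose $\varepsilon$ to make this bound equal to $\alpha$. The rejection probability is then at least $C^{-1}\sqrt k\,(4/3)^{k/2}\alpha$. ∎

**Proof of Proposition 3.**

We use two standard facts (Bochnak, Coste and Roy, 1998). A semialgebraic set is a finite disjoint union of smooth semialgebraic manifolds. Every point of its closure is the endpoint of an analytic arc lying in the set.

Decompose $X\setminus\{0\}$ into such manifolds, and let $M$ be one of them. We claim that the distance from $x/|x|$ to the tangent space $T_xM$ tends to zero as $x\to0$ in $M$. Otherwise some analytic arc $c(r)=ar^n+\cdots$ in $M$, with $a\ne0$ and $n\ge1$, keeps this distance bounded away from zero. But $\dot c/|\dot c|$ is tangent to $M$, and both it and $c/|c|$ tend to $a/|a|$. This proves the claim.

Choose $t_0$ so that each $x\in X$ with $0<|x|\le t_0$ has a vector $w$, tangent to its manifold, with

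$$w'x/|x|=1,\qquad\big|w-x/|x|\big|\le\varepsilon/2.$$

The manifolds are then transverse to the spheres of radius $t\le t_0$, so $\dim U_t\le k-1$. Also, through $x$ there passes a $C^1$ curve $c(r)$ in $X$ with $|c(r)|=r$ and velocity $w$ at $r=|x|$. At that point the derivative of $c(r)/r$ has norm at most $\varepsilon/(2r)$.

Fix $u\in U_s$. Consider the values $r$ between $s$ and $t$ for which some $\bar u\in U_r$ satisfies $|\bar u-u|\le\varepsilon|\log(r/s)|$. They include $s$, and they form a compact set because $X$ is closed. Let $r$ be the one nearest to $t$. If $r\ne t$, a short move along the curve through $r\bar u$ produces a nearer one. Hence $r=t$. ∎

**Proof of Proposition 4.**

We use the algebraic lemma of Yomdin (1987) and Gromov (1987); see Binyamini and Novikov (2021) for a proof. It states that $X$ is covered by the images of at most $C$ maps $\phi:(0,1)^j\to X$ of class $C^2$, whose partial derivatives of orders one and two are bounded by $1$. Here $C$ depends only on $p$ and the complexity. For $j=0$ the images are points and we are done.

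Let $j\ge1$ and fix one map $\phi$. The function $F\circ\phi$ is non-negative, and its first two derivatives are $O(R^2)$. It and its gradient extend continuously to the closed cube. Define

$$\Gamma(t)=(F\circ\phi)(\sin^2t_1,\dots,\sin^2t_j),\qquad t\in\mathbb R^j.$$

This function is non-negative on all of $\mathbb R^j$. Its gradient is Lipschitz with a constant $M=C'R^2$, where $C'$ depends only on $p$. The classical argument for non-negative functions gives

$$0\le\Gamma\big(t-\nabla\Gamma(t)/M\big)\le\Gamma(t)-|\nabla\Gamma(t)|^2/(2M).$$

So $\sqrt\Gamma$ is Lipschitz with constant $\sqrt{M/2}$. Divide $(0,\pi/2)^j$ into $O(R^j)$ cubes of diameter at most $\sqrt{2/M}$. Their images in $X$ have the required property, and they do not depend on $F$. ∎

**Proof of Theorem 2(a).**

Translate so that $\bar\theta=0$, and take $R^2=4\log(1/\alpha)+2p$. Then

$$P(\chi^2_p>R^2)\le2^{p/2}e^{-R^2/4}\le\alpha.$$

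Put $v_T=\sqrt T\theta_T$, $\tilde v=\sqrt T\tilde\theta_T$ and $Y=v_T+Z_T$.

*Step 1: reduction to a cone.* Let $n_T=\max(|v_T|,1)$. Let $U$ be the set $U_t$ of Proposition 3 at $t=n_T/\sqrt T$, which tends to zero. Define

$$K_T=\{0\}\cup\{ru:r>0,\ u\in U\}.$$

The quantity $r|\log(r/n_T)|$ is bounded uniformly in $T$ for $r>0$ with $|r-n_T|\le4R$. Proposition 3 therefore shows that, in the ball $|v-v_T|\le3R$, each point of $\sqrt T\,\Theta_0$ is within $o(1)$ of a point of $K_T$ with the same norm, and conversely.

Define

$$\Delta(v)=|Y-v|^2-\operatorname{dist}(Y,K_T)^2,\qquad\rho=\max\big(\{0\}\cup\{Y'u:u\in U\}\big).$$

Since $\operatorname{dist}(Y,K_T)^2=|Y|^2-\rho^2$, we have $\Delta(0)=\rho^2$ and

$$\Delta(ru)=(r-\rho)^2+2r(\rho-Y'u),\qquad r>0,\ u\in U.\tag{7}$$

Both terms on the right are non-negative.

Call $v\in K_T$ *nearly optimal* if $\Delta(v)\le1/(2R)$. By ERE, there are $\delta_T\to0$ such that the following holds on $\mathcal G_T$ for large $T$. Some point of $K_T$ lies within $\delta_T$ of $\tilde v$, and every such point is nearly optimal and satisfies $|v-v_T|\le3R$.

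*Step 2: cells.* We cover $K_T\cap\{|v-v_T|\le3R\}$ by non-random cells. Each cell has an index $n\in\{0,1,2,\dots\}$, and at most $CR^{k-1}$ cells share an index. Whenever $|Z_T|\le R$ and a cell of index $n$ contains a nearly optimal point, we shall have

$$|\rho-n|\le2\qquad\text{and}\qquad\Delta\le17\ \text{ on that cell}.\tag{8}$$

The only cell of index $0$ is $\{v\in K_T:|v|\le1/R,\ |v-v_T|\le3R\}$. Its diameter is at most $2/R$, and $|\nabla\Delta|\le8R$ on the ball $|v-v_T|\le3R$. With (7), this gives (8).

For $n\ge1$ let $U^{(n)}=\{u\in U:|nu-v_T|\le4R\}$. On this set consider

$$F(u)=2n(\rho-Y'u)\ge0.$$

In the variable $e=(nu-v_T)/(4R)$, the set $U^{(n)}$ becomes a semialgebraic subset of the unit ball. It has dimension at most $k-1$, and its complexity is bounded in terms of that of $X$. On it, $F$ equals $|Z_T-4Re|^2$ plus a term free of $e$. The gradient and Hessian of this function have norm at most $40R^2$ on the unit ball.

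Apply Proposition 4 with $7R$ in place of $R$. It covers $U^{(n)}$ by at most $CR^{k-1}$ non-random sets $D$ on which $\sqrt F$ varies by at most $1$. The cells of index $n$ are

$$\{ru:\ u\in D,\ \max(n-1,1/R)\le r\le n\}.$$

A point $ru$ of the ball with $r>1/R$ lies in a cell of index $\lceil r\rceil$, so the cells form a cover.

On such a cell, (7) reads $\Delta(ru)=(r-\rho)^2+(r/n)F(u)$, with $1/(2R)\le r/n\le1$. At a nearly optimal point, therefore, $|r-\rho|\le1$ and $F(u)\le1$. It follows that $|r-\rho|\le2$ and $F\le4$ throughout the cell. This proves (8).

*Step 3: summation.* For a cell of index $n$, let $A$ be the part of $\mathcal G_T\cap\{\tilde p_T\le\alpha\}$ on which $\tilde v$ is within $\delta_T$ of the cell. For $\omega_1,\omega_2\in A$, equation (6) gives

$$\log L(\omega_1,\omega_2)=\tfrac12\Delta_2(v_T)-\tfrac12\Delta_2(\tilde v_1)+o(1).$$

The cell contains a point that is nearly optimal for $\omega_2$. By (8), $\Delta_2(\tilde v_1)\le17+o(1)$.

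The point $v_T$ is within $o(1)$ of a point of $K_T$ with the same norm. So (7) and (8) give

$$\Delta_2(v_T)\ge\big(\big|n-|v_T|\big|-2\big)_+^2-o(1).$$

By Proposition 1, for large $T$,

$$P(A)\le2\alpha\exp\Big\{9-\tfrac12\big(\big|n-|v_T|\big|-2\big)_+^2\Big\}.$$

The sum of these exponentials over $n$ is bounded by an absolute constant. Summing over all cells and using (5), we obtain

$$\limsup P(\tilde p_T\le\alpha)\le\alpha+C'R^{k-1}\alpha.$$

By the choice of $R$, this gives (4). ∎

**Proof of Theorem 2(b).**

Fix a large $R$. Take $\theta_T=(0,y_T)$ with $y_T>0$ and $y_T^2=2R/\sqrt T$. In the coordinates $(u,s)=\sqrt T(\theta-\theta_T)$,

$$T^4g\to|u|^2(|u|^2-4R^2)^3,$$

together with first derivatives, uniformly on bounded sets. Away from $|u|\in\{0,R,2R\}$, the Wald statistic therefore converges locally uniformly to $w(|u|)^2$, where

$$w(r)=\frac{r\,|4R^2-r^2|}{8\,|r^2-R^2|}.$$

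The local null set converges to $\{u=0\}\cup\{|u|=2R\}$.

Suppose that the observation $(u,s)$ has $R<|u|<R+1/R$. Then $w(|u|)\ge R^3/12$. The restricted estimate converges to $(\mu,s)$, with $\mu=2Ru/|u|$.

For $r\le3R$ we have $w(r)\le15R^2/(8|r-R|)$, and for $r>3R$ we have $w(r)\le r/8$. So $w(r)\ge R^3/12$ implies $r\le R+23/R$ or $r\ge2R^3/3$. With $Z^*\sim N(0,I_k)$, Fatou's lemma gives

$$\limsup\tilde p_T\le P\big(|\mu+Z^*|\le R+23/R\big)+P\big(|\mu+Z^*|\ge2R^3/3\big).$$

The first event requires the component of $Z^*$ along $-\mu$ to be at least $R-23/R$. For large $R$ the right side is thus at most $C_1R^{-1}e^{-R^2/2}$.

For small $\alpha$, choose $R$ so that $2C_1R^{-1}e^{-R^2/2}=\alpha$. Then $R^2\sim2\log(1/\alpha)$, and each observation considered above is rejected for all large $T$. These observations have probability

$$P\big(R^2<\chi_k^2<(R+1/R)^2\big)\ge c\,R^{k-2}e^{-R^2/2}=\frac{c}{2C_1}R^{k-1}\alpha,$$

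with $c>0$ depending only on $k$. ∎

**Proof of the Corollary.**

(a) Choose points of $K$ that approach the asymptotic size along a subsequence of sample sizes. Pass to a further subsequence on which they converge, and use their limit for the other sample sizes. Theorem 2(a) applies to the resulting sequence.

(b) Let $j=\lfloor\alpha(B+1)\rfloor$. If $j=0$, the test never rejects. Otherwise its rejection probability is $P(\tilde p_T<\beta)$, where $\beta$ is the $j$-th smallest of $B$ independent uniform variables, independent of the data. We have $E\beta=j/(B+1)\le\alpha$. Both bounds are increasing and concave in $\alpha\in(0,1)$. Condition on $\beta$, and apply Fatou's lemma and Jensen's inequality. ∎

**Proof of Theorem 3.**

Fix $R$ and $t>3$. Let $\mathcal F_T$ be the event that $|Z_T|\le R$, that $|\xi_T|\le t+1$, and that the remainder in Assumption 1 is at most $\eta_T$ for $|h|\le R+t+1$. Here $\eta_T\to0$ so slowly that the last condition has probability tending to one.

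On $\mathcal F_T$ the vector $\tilde h_T$ is bounded, and so it lies within $o(1)$ of the tangent space. Hence, on $\mathcal F_T\times\mathcal F_T$,

$$\log L(\omega_1,\omega_2)=\tfrac12|X_2|^2-\tfrac12|X_2-\tilde h_1|^2+o(1).\tag{9}$$

For the upper bound, divide the range of $\tilde h_T$ into $O((R+t)^p)$ sets of diameter at most $1$. If $\tilde h_1$ and $\tilde h_2$ lie in the same set, then $|X_2-\tilde h_1|\le t+2$. By (9) and Proposition 1,

$$\limsup P(\tilde p_T\le\alpha)\le P(\chi_p^2>R^2)+P(|\xi|\ge t)+C(R+t)^p\,\alpha\,e^{(t+2)^2/2}.$$

Take $R^2=4\log(1/\alpha)+2p$ and $t^2=2\sigma^2\tau\log(1/\alpha)$. Since $1-\sigma^2\tau=\tau$, the right side is $\alpha^{\tau+o(1)}$.

For the lower bound, let $u$ be a unit eigenvector for the eigenvalue $\sigma^2$, and put

$$\pi_t=P\big(|X|\le1,\ |\xi-tu|\le1\big)=\exp\{-t^2/(2\sigma^2)+O(t)\}.$$

Let $S_T$ be the indicator of $\mathcal F_T\cap\{|X_T|\le1,\ |\xi_T-tu|\le1\}$. This is a statistic, because the sequence $\theta_T$ is non-random. Choose $R$ so large that all limit points of $P(S_T=1)$ lie in $[\pi_t/2,\pi_t]$.

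If $S_1=S_2=1$, then $|X_2-\tilde h_1|\ge t-3$. By (9) and a change of measure, on $\{S_T=1\}$ and for large $T$,

$$\tilde p_T\le e^{1-(t-3)^2/2}\,\pi_t\le\exp\big\{-\tfrac12t^2(1+\sigma^{-2})+Ct\big\}.$$

For small $\alpha$, choose $t$ to make the right side equal to $\alpha$. The limiting rejection probability is then at least $\pi_t/2=\alpha^{\tau+o(1)}$. ∎

**Proof of Theorem 4.**

(a) Choose $0<\eta<M$ so that $I=\{a:\eta\le|a|\le M\}$ has standard normal probability at least $1-\varepsilon$. Put $I^+=\{b:\eta/2\le|b|\le2M\}$, and define

$$\phi(u)=\Big(1-\frac{u^2}{4M^2}\Big)^n,\qquad D(a,b)=\phi(a)-\phi(b)-\dot\phi(b)(a-b).$$

We have $\phi(0)=1$, while $\phi$ and its derivative $\dot\phi$ tend to zero uniformly on $I^+$ as $n\to\infty$. Fix $n$ so that $|D(0,a)|\ge1/2$ on $I$ and $|D|\le1/8$ on $I\times I^+$.

Next let

$$\kappa(u)=1+\Big(\frac{2u^2-\eta^2-M^2}{M^2-\eta^2}\Big)^{2l}.$$

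Then $\kappa\ge1$ everywhere and $\kappa\le2$ on $I$. Outside $I^+$, the absolute value of the fraction exceeds a constant greater than one and grows quadratically. For large $l$, therefore, $\kappa(b)\ge8\sup_{a\in I}|D(a,b)|$ for $b\notin I^+$. It follows that

$$\frac{|D(0,a)|}{\kappa(a)}\ge\frac14>\frac18\ge\frac{|D(a,b)|}{\kappa(b)}\qquad\text{for all }a\in I,\ b\in\mathbb R.\tag{10}$$

Take

$$g_1=x,\qquad g_2=z^{3N}\big\{\phi(x/z^3)-1+z^{-2}y\,\kappa(x/z^3)\big\},$$

with $N$ so large that $g_2$ is a polynomial. Since $g_2(0,y,z)=\kappa(0)\,yz^{3N-2}$, the null set is as stated. The Jacobian has rank two almost everywhere.

Let $\delta=T^{-1/6}$ and $\theta_T=(0,0,\delta)'$. In the coordinates $(u_1,u_2,u_3)'=\sqrt T(\theta-\theta_T)$,

$$\delta^{-3}g_1=u_1,\qquad\delta^{-3N}g_2=\phi(u_1)-1+\delta u_2\kappa(u_1)+O(\delta^2).$$

The remainder and its first derivatives are $O(\delta^2)$ on bounded sets.

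Let $a$ and $b$ be the local coordinates of $\hat\theta_T$ and $\theta^*$. The statistic $W^*$ is unchanged if the same invertible row operation is applied to $g(\theta^*)-g(\hat\theta_T)$ and to the Jacobian. After the scaling above, subtract $\dot\phi(b_1)$ times the first row from the second, and divide the result by $\delta$. The Jacobian and the difference become

$$\begin{pmatrix}1&0&0\\ b_2\dot\kappa(b_1)&\kappa(b_1)&0\end{pmatrix}+O(\delta),\qquad\begin{pmatrix}b_1-a_1\\-D(a_1,b_1)/\delta+O(1)\end{pmatrix}.$$

The same calculation with $(0,a)$ in place of $(a,b)$ applies to $W_T$. Hence

$$\delta^2W^*\to\frac{D(a_1,b_1)^2}{\kappa(b_1)^2},\qquad\delta^2W_T\to\frac{D(0,a_1)^2}{\kappa(a_1)^2}.$$

The joint law of $(a,b)$ does not depend on $T$. By (10) and dominated convergence, $\hat p_T\to0$ whenever $a_1\in I$. This event has probability at least $1-\varepsilon$.

(b) For samples of size $m$ simulated at $\tilde\theta_T$, formula (1) shows that the statistic is $O_p(m)$.

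For the recentred bootstrap, put $r_i=1-g_i(\hat\theta_T)/g_i(\theta^*)$. Each coordinate of $\hat\theta_T$, divided by the same coordinate of $\theta^*$, is $O_p(1)$. So $r_i=O_p(1)$. The vector

$$v=\big(0,\ y^*r_1,\ z^*(r_3-r_1),\ w^*r_2\big)'$$

solves $G(\theta^*)v=g(\theta^*)-g(\hat\theta_T)$. Since $W^*/m$ is the least squared norm of a solution, $W^*=O_p(m)$.

In both cases the simulated statistic is $o_p(T)$, whereas $W_T/T\to_p1/2$. The expectation of the p-value therefore tends to zero. ∎

**Proof of Proposition 5.**

Replacing $\hat V_T$ and $V^*$ by $I_p$ multiplies the statistics by $1+o_p(1)$. After this replacement, Cramer's rule gives

$$W^*=\frac{N_T(a,b)}{D_T(b)},\qquad W_T=\frac{N_T(0,a)}{D_T(a)},$$

where $a,b$ are the local coordinates of $\hat\theta_T,\theta^*$. The polynomials $N_T$ and $D_T$ are non-negative, non-zero and of degree at most $2pd$.

Let $\|\cdot\|$ be the norm of the coefficient vector, and put $s_T=\|N_T\|/\|D_T\|$. Every subsequence has a further subsequence on which the normalized polynomials converge to polynomials $N,D$ of norm one. Along it,

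$$\frac{W_T}{s_T}\to_d\frac{N(0,Z)}{D(Z)},\qquad\frac{W^*}{s_T}\to_d\frac{N(Z,Z+Z^*)}{D(Z+Z^*)},$$

with $Z,Z^*$ independent standard normal vectors. By the definition of a median,

$$P(W_T>tM_T)\le P\big(W_T\ge\sqrt t\,s_T\big)+2P\big(W^*\le s_T/\sqrt t\big).$$

Each of the two limiting events requires one of the polynomials to be at least $t^{1/4}$, or one of $D(Z)$ and $N(Z,Z+Z^*)$ to be at most $t^{-1/4}$. Markov's inequality bounds the probability of the first possibility by $Ct^{-1/4}$.

For the second we use the inequality of Carbery and Wright (2001). If $Q$ is a non-zero polynomial of degree at most $n$ in a standard normal vector, then $P(|Q|\le\varepsilon(EQ^2)^{1/2})\le Cn\varepsilon^{1/n}$. All norms on polynomials of bounded degree are equivalent, so this gives the bound $C(p,d)\,t^{-1/(8pd)}$. ∎
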